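# Dirty Paper Coding without Loss: Exponential, Log-Gamma and Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Real additive noise channels are studied in the presence of additive interference known non-causally to the transmitter. For the additive exponential noise (AEN) channel, the capacity is shown to remain $\log(1+\mathrm{SNR})$ at every SNR and for every interference process. The dispersion is unchanged as well.

The channels that lose no capacity are then classified. Take any noise density and any input cost for which the interference-free capacity is positive, finite and attained. All known interference is harmless if and only if, up to shifts and a common scaling, the noise and the optimal output are both Gaussian, both exponential, or both log-gamma. In every other case, each i.i.d. interference of full support strictly reduces capacity, however weak it is.

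Under an average power constraint with finite capacity, every non-Gaussian noise loses capacity to every i.i.d. interference whose support contains an interval. This proves a conjecture of Cohen and Lapidoth for such interference.

## I. Introduction

This paper determines the additive noise channels on which known interference can always be removed at no cost in rate. The starting point is the AEN channel. Its exponential density satisfies a factorization identity that takes the place of completing the square in the Gaussian case. The identity leads to a simple nonlinear precoder: given the interference $S$ and an auxiliary symbol $U$, the transmitter sends $X=(U-S)^+$. We show that this precoder achieves the interference-free capacity at every SNR.

We then show that the identity is necessary. Under a condition on the support of the interference, any sequence of lossless codes yields an exact solution of it. We solve the identity without assumptions on the smoothness, tails or support of the noise density. Three families result: Gaussian, exponential and log-gamma.

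The capacity of the AEN channel was found by Verdú [3]. Koyluoglu, Appaiah, Si and Vishwanath [1], [2] approach it at high SNR by coding over binary expansions. They propose multi-user AEN channels as the next target, with the aim of reducing the gaps left by deterministic approximations. Precoding against known interference is a basic ingredient of such problems. For the AEN channel with exponential interference, [10] and [11] give bounds that meet at high SNR. Theorem 3 below gives the exact capacity.

For Gaussian noise, the absence of loss is Costa's theorem [4], which builds on [5] and was extended to general interference in [6], [7]. Cohen and Lapidoth [6] conjectured that the property holds only for Gaussian noise; see the account in [8, Sec. II-A]. Cohen and Zamir [9] gave examples with unbounded loss. We prove the conjecture under a power constraint, for finite capacity and i.i.d. interference whose support contains an interval. With other input costs, Gaussian noise is not the only lossless case.

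Our code is a translation-invariant form of the Poisson matching construction of Li and Anantharam [12]. The converse starts from the auxiliary variable of Gel'fand and Pinsker [5], and single-letter Markov conditions for zero loss appear in [15], [16]. For positive, three times differentiable densities, the functional equation that we reach was solved in causal inference by Zhang and Hyvärinen [14, Lemma 7], who found the Gaussian and log-gamma solutions. Those assumptions exclude exponential noise and are not available for limits of codes.

Section II gives the model and Section III the identity. Section IV proves achievability, and Section V proves the converse and its consequences. Section VI discusses the limits of the results.

## II. Channel Model and Background

Logarithms are natural. The channel is
$$Y_i=X_i+S_i+N_i,\qquad i=1,\dots,n, \tag{1}$$
where the $N_i$ are i.i.d. with density $f$. The message $M$ is uniform on $\mathcal M$, and $M,S^n,N^n$ are independent. The encoder maps $(M,S^n)$ to $X^n$ subject to
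$$\frac1n\sum_{i=1}^n\mathbb E\,b(X_i)\le B, \tag{2}$$
where $b:\mathbb R\to[0,\infty]$ is Borel and $B<\infty$. The decoder sees only $Y^n$. The code may depend on the law of $S^n$. We write $C_S$ for the supremum of the rates achievable with vanishing average error probability.

An input $X$ is *admissible* if $\mathbb E\,b(X)\le B$. Let $C$ be the supremum of $I(X;X+N)$ over admissible inputs. We call the channel *regular* if $0<C<\infty$ and some admissible $X^*$ attains $C$. In that case $g$ denotes the density of $X^*+N$, and
$$f_x=f(\cdot-x),\qquad d(x)=D(f_x\|g).$$
Since $C>0$, the input $X^*$ is not constant. Comparing characteristic functions near zero shows that $g$ is not a translate of $f$.

We use the saddle-point inequality [17]
$$\mathbb E\,d(X)\le C=\mathbb E\,d(X^*)\quad\text{for every admissible }X. \tag{3}$$
To verify it, let $g_\theta$ be the output density for the input law $(1-\theta)P_{X^*}+\theta P_X$. Then $C\ge(1-\theta)C+\theta\,\mathbb E D(f_X\|g_\theta)$, and lower semicontinuity gives (3) as $\theta\downarrow0$.

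Put $W_i=X_i+N_i$, and write $g^n$ for the product density. Applying (3) to the time-averaged input law of a code gives
$$D\big(P_{M,S^n,W^n}\,\big\|\,P_M\times P_{S^n}\times g^n\big)=\sum_i\mathbb E\,d(X_i)\le nC. \tag{4}$$
The left side is at least $I(M;Y^n)$, so $C_S\le C$ by Fano's inequality.

In the AEN channel, $N$ is exponential with mean $E_N$, and the input is nonnegative with mean at most $E_X>0$. This channel is regular, $g$ is exponential with mean $E_X+E_N$, and $C=\log(1+\mathrm{SNR})$ with $\mathrm{SNR}=E_X/E_N$ [3].

## III. Three Families of Densities: A Factorization Identity

For $\lambda,\mu>0$, consider the following densities and maps.

| Family | $h_\lambda(w)$ | $x(s)$ |
|---|---|---|
| Gaussian | $\sqrt{\lambda/2\pi}\;e^{-\lambda w^2/2}$ | $-\mu s/(\lambda+\mu)$ |
| Exponential | $\lambda e^{-\lambda w}\,\mathbf 1\{w\ge0\}$ | $\max(0,-s)$ |
| Log-gamma | $\exp(\lambda w-e^w)/\Gamma(\lambda)$ | $-\log(1+e^s)$ |

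Let $N\sim f$ and $W\sim g$. We call $(f,g)$ a *Costa pair* if, for one of these families,
$$\sigma(N-c_1)\sim h_{\lambda+\mu},\qquad \sigma(W-c_2)\sim h_\lambda$$
for some $\lambda,\mu>0$, $\sigma\ne0$ and $c_1,c_2\in\mathbb R$.

**Lemma 1.** *For a Costa pair, there are probability densities $p,q$ and a continuous function $x$ such that*
$$g(w)\,q(w+s)=p(s)\,f\big(w-x(s)\big)\qquad\text{for all }w,s. \tag{5}$$

*Proof.* Shifts and a common scaling preserve the form of (5). We may therefore take $f=h_{\lambda+\mu}$, $g=h_\lambda$ and $q=h_\mu$, with $x$ as in the table. Up to a factor depending only on $s$, the left side in the three cases is
$$e^{-(\lambda+\mu)(w-x(s))^2/2},\qquad e^{-(\lambda+\mu)w}\,\mathbf 1\{w\ge x(s)\},\qquad \exp\big((\lambda+\mu)w-e^{w-x(s)}\big).$$
Each is a multiple of $f(w-x(s))$, which gives (5) for some $p$. Integrating over $w$ and $s$ gives $\int p=1$. ∎

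The last two cases express classical facts. The minimum of two independent exponentials is independent of their difference, and the sum of two independent gamma variables of equal scale is independent of their ratio [18], [19].

Let $\Delta\sim p$ be independent of $N$. Integrating (5) over $s$ shows that $x(\Delta)+N\sim g$. This has two consequences.

First, every Costa pair arises from a regular channel. Take $b=d$ and $B=\mathbb E\,d(x(\Delta))$. Then $I(X;X+N)\le\mathbb E\,d(X)\le B$ for admissible $X$, with equality for $X=x(\Delta)$.

Second, in any regular channel with this pair, $x(\Delta)$ has the law of $X^*$, because the characteristic function of $f$ has no zeros.

## IV. Coding with Known Interference

### A. A translation-invariant codebook

**Theorem 2.** *If the channel is regular and $(f,g)$ is a Costa pair, then $C_S=C$ for every interference process.*

*Proof.* We use a standard consequence of the Poisson mapping theorem (see [12]). Let $\{(u_j,\tau_j)\}$ be a Poisson process of unit intensity on $\mathbb R^n\times(0,\infty)$, and let $h$ be a probability density. Then $\min_j\tau_j/h(u_j)$ is exponential with mean one. The minimizing $u_j$ has density $h$ and is independent of the minimum.

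Give each message its own independent Poisson process, and fix any interference sequence $s\in\mathbb R^n$.

- The encoder selects the point $(U,\tau)$ of its message that minimizes $\tau_j/p^n(s-u_j)$. It sends $X_i=x(\Delta_i)$, where $\Delta=s-U$.
- The decoder finds the point that minimizes the score $\tau_j/q^n(Y^n-u_j)$ over all messages. It outputs the message of that point.

For every $s$, we have $\Delta\sim p^n$, and $\Lambda=\tau/p^n(\Delta)$ is an independent unit exponential. Also $Y^n-U=\Delta+W^n$. By (5), the selected point almost surely has score
$$\Lambda\,\frac{p^n(\Delta)}{q^n(\Delta+W^n)}=\Lambda e^{-\imath},\qquad \imath=\sum_{i=1}^n\log\frac{f(N_i)}{g(X_i+N_i)}.$$
Given the transmitted message's process and the noise, the smallest score among the other messages is exponential with rate $|\mathcal M|-1$. Hence, averaged over codebooks,
$$P_e\le\mathbb E\min\{1,|\mathcal M|e^{-\imath}\}\qquad\text{for every }s. \tag{6}$$
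The $X_i$ are i.i.d. copies of $X^*$, so $\imath/n\to C$ in probability. Thus (6) vanishes at every rate below $C$. Averaging over $S^n$ yields a deterministic codebook with the same bound.

It remains to enforce (2). This is automatic if $b(X^*)\le B$ almost surely. Otherwise some $x_0$ has $b(x_0)<B$. Fix $\delta>0$, and replace any word of cost above $n(B+\delta)$ by $(x_0,\dots,x_0)$. This event has vanishing probability, and we count it as an error before fixing the codebook. Appending $\lceil n\delta/(B-b(x_0))\rceil$ copies of $x_0$ then satisfies (2). The loss in rate vanishes as $\delta\to0$. ∎

### B. The AEN channel

For exponential noise, the encoder above produces $X_i+S_i=\max(S_i,U_i)$. The bound (6) is also sharp to second order. The Gaussian counterpart of this fact is due to Scarlett [13].

**Theorem 3.** *For the AEN channel, every $\mathrm{SNR}>0$ and every interference process,*
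$$C_S=\log(1+\mathrm{SNR}).$$
*Moreover, fix $\epsilon\in(0,1)$. Let $M^*(n,\epsilon)$ be the largest code size with average error at most $\epsilon$ when every transmitted block satisfies $\sum_iX_i\le nE_X$. Then*
$$\log M^*(n,\epsilon)=n\log(1+\mathrm{SNR})-\sqrt n\,\frac{\mathrm{SNR}}{1+\mathrm{SNR}}\,Q^{-1}(\epsilon)+O(\log n),$$
*uniformly in the law of $S^n$, where $Q$ is the standard Gaussian tail function.*

*Proof.* The pair $(f,g)$ is exponential, with $\lambda=1/(E_X+E_N)$ and $\lambda+\mu=1/E_N$. Theorem 2 gives the first claim.

For the second, note that $\mu E_N=\lambda E_X=\mathrm{SNR}/(1+\mathrm{SNR})$, which is the standard deviation of $\mu N_i$. We have
$$\imath=A_n-\lambda\Big(nE_X-\sum_iX_i\Big),\qquad A_n=nC+\mu\sum_i(E_N-N_i).$$
Let $\mathcal T=\{\Delta: nE_X-L\le\sum_ix(\Delta_i)\le nE_X\}$. By the Berry–Esseen theorem, $p^n(\mathcal T)\ge n^{-1/2}$ for a large constant $L$ and all large $n$. Let the encoder use $p^n$ conditioned on $\mathcal T$. This enforces the block constraint and multiplies the score $\Lambda e^{-\imath}$ by at most $\sqrt n$. The argument for (6) now gives
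$$P_e\le\Pr\{A_n<\log|\mathcal M|+\log n+\lambda L\}+n^{-1/2}.$$

Conversely, take any code and condition on $S^n$. The decoding sets, viewed as sets of values of $W^n$, have total $g^n$-measure at most one. Since $\imath\le A_n$, a change of measure gives
$$1-P_e\le\Pr\{A_n>\log|\mathcal M|-\log n\}+n^{-1}.$$
Applying the Berry–Esseen theorem to $A_n$ in both bounds proves the claim. ∎

## V. Necessity of the Three Families

Below, supp denotes closed support.

**Theorem 4.** *Let the channel be regular and let the interference be i.i.d. with law $P_S$. Suppose that $\operatorname{supp}P_S$ contains a nonempty open interval $J$ such that $\operatorname{supp}g+J$ is an interval. Then $C_S=C$ if and only if $(f,g)$ is a Costa pair.*

The hypothesis on $J$ holds for every regular channel if $\operatorname{supp}P_S$ contains a half-line. Together with Theorem 2, this classifies the regular channels on which all interference is harmless. If $g$ has connected support, any interval $J\subset\operatorname{supp}P_S$ suffices.

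Some such hypothesis is needed. If $N$ and $S$ are uniform on $[0,1]$ and the inputs are restricted to $\{0,3\}$, then $C_S=C=\log2$.

### A. From codes to an exact identity

Let $\mathcal K=\{cf_x:c\ge0,\ x\in\mathbb R\}$. This set is closed in $L^1$. Indeed, along a convergent sequence the masses $c$ converge, and the locations $x$ stay bounded unless the limit is zero.

**Lemma 5.** *Suppose that the channel is regular, the interference is i.i.d., and $C_S=C$. Then there is a jointly measurable random function $q:\mathbb R\to[0,\infty)$, with $\mathbb Eq\le1$ almost everywhere, such that:*

1. *Almost surely, $g(\cdot)\,q(\cdot+s)\in\mathcal K$ for $P_S$-almost every $s$.*
2. *For every $s\in\operatorname{supp}P_S$, we have $\mathbb E[g(w)q(w+s)]=g(w)$ for almost every $w$.*

*Proof.* Let $\bar P$ be the law under which $S\sim P_S$ and $W\sim g$ are independent and $Y=S+W$. Let $r$ be the density of $\bar P_Y$. Conditional divergences below are averaged over the conditioning variables.

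*Step 1: three nonnegative losses.* Given a code, put $U_i=(M,Y^{i-1},S_{i+1}^n)$ and
$$T_i=D\big(P_{M,Y^i,S_{i+1}^n}\,\big\|\,P_M\times\bar P_Y^{\,i}\times P_S^{\,n-i}\big).$$
Then $T_0=0$, and $T_i\le nC$ by (4) and data processing. The chain rule gives
$$T_i-T_{i-1}=D(P_{Y_i|U_i}\|\bar P_Y)-D(P_{S_i|U_i}\|P_S),$$
with both terms finite. Define
$$\alpha_i=D(P_{Y_i}\|\bar P_Y),\qquad \beta_i=I(X_i;W_i|U_i,S_i),\qquad \gamma_i=D(P_{S_i|U_i,Y_i}\|\bar P_{S|Y}).$$
The noise $N_i$ is independent of $(U_i,S_i,X_i)$, so $D(P_{W_i|U_i,S_i}\|g)=\mathbb E\,d(X_i)-\beta_i$. Expanding $D(P_{S_i,Y_i|U_i}\|\bar P_{S,Y})$ in its two orders yields
$$D(P_{S_i|U_i}\|P_S)+\mathbb E\,d(X_i)-\beta_i=D(P_{Y_i|U_i}\|\bar P_Y)+\gamma_i.$$
Summing over $i$ gives $T_n\le nC-\sum_i(\beta_i+\gamma_i)$. On the other hand, $T_n\ge I(M;Y^n)+\sum_i\alpha_i$. Therefore
$$\sum_i(\alpha_i+\beta_i+\gamma_i)\le nC-I(M;Y^n).$$
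By $C_S=C$ and Fano's inequality, we can choose a sequence of codes, and one index in each, along which $\alpha+\beta+\gamma\to0$. We drop the index.

*Step 2: an approximate identity.* For a density $\rho$, let $q_\rho=\rho/r$ on $\{r>0\}$ and $q_\rho=0$ elsewhere. Define
$$\Phi(\rho)=\int\operatorname{dist}_{L^1}\big(g(\cdot)q_\rho(\cdot+s),\,\mathcal K\big)\,P_S(ds).$$
Since $\int g(y-s)P_S(ds)=r(y)$, we have $0\le\Phi\le1$ and $|\Phi(\rho)-\Phi(\rho')|\le\|\rho-\rho'\|_1$.

Let $\rho_u$ be the density of $Y$ given $U=u$. In the coordinates $(s,w)$, the law $P_{Y|U=u}\bar P_{S|Y}$ has density $g(w)q_{\rho_u}(w+s)$ with respect to $P_S(ds)\,dw$. The true conditional law has density $\pi_u(s)k_{u,s}(w)$, where $\pi_u=dP_{S|U=u}/dP_S$ and $k_{u,s}$ is the density of $W$ given $(u,s)$.

By Pinsker's and Jensen's inequalities, the mean $L^1$ distance between these two laws is at most $\sqrt{2\gamma}$. Likewise, $\mathbb E\|k_{U,S}-f_X\|_1\le\sqrt{2\beta}$. Since $\pi_u(s)f_x\in\mathcal K$ for every $x$,
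$$\mathbb E\,\Phi(\rho_U)\le\sqrt{2\beta}+\sqrt{2\gamma}\to0. \tag{7}$$

*Step 3: passage to the limit.* Because $\alpha\to0$, we have $\mathbb E\rho_U\to r$ in $L^1$. Thus the laws of $Y$ are tight, and so are those of $X+S=Y-N$. The random measures $P_{X+S|U}$ have tight means, so their laws are tight as well.

Convolution with $f$ is continuous from the weak topology to $L^1$, since $x\mapsto f_x$ is bounded and continuous in $L^1$. Along a subsequence, $\rho_U=f*P_{X+S|U}$ therefore converges in distribution, in $L^1$, to a random density $\rho$. It satisfies $\mathbb E\rho=r$ and, by (7), $\Phi(\rho)=0$ almost surely.

Take $q=q_\rho$. Since $\mathcal K$ is closed, claim 1 holds. Also $\mathbb Eq=\mathbf 1\{r>0\}$ almost everywhere. The continuous function $s\mapsto\int_{\{r=0\}}g(y-s)\,dy$ has $P_S$-mean zero, so it vanishes on $\operatorname{supp}P_S$. This gives claim 2. ∎

The identity extends from almost every $s$ to every $s$ in an interval.

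**Lemma 6.** *Let $q$ be as in Lemma 5, and let $J\subset\operatorname{supp}P_S$ be an open interval. Almost surely there are a continuous $p:J\to[0,\infty)$ and a continuous $x:\{p>0\}\to\mathbb R$ such that, for every $s\in J$,*
$$g(w)\,q(w+s)=p(s)\,f\big(w-x(s)\big)\quad\text{for almost every }w. \tag{8}$$
*The right side is read as zero when $p(s)=0$.*

The proof is in Appendix A. In contrast to Lemma 1, the function $q$ need not be integrable.

### B. Solving the identity

Write $z(s)=s+x(s)$. A constant $x$ corresponds to ignoring the interference, and a constant $z$ to subtracting it completely. The next lemma treats every other local behavior.

**Lemma 7.** *Let $g=f*P_{X^*}$ with $X^*$ nonconstant, and let $q:\mathbb R\to[0,\infty)$ be measurable. Suppose that (8) holds for every $s$ near $s_0$, with $p$ positive and $p,x$ continuous. If neither $x$ nor $z$ is constant on any neighborhood of $s_0$, then $(f,g)$ is a Costa pair.*

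*Proof.* *Step 1: an equation for $f$ alone.* Put $t=z(s')-x(s)$, which equals $s$ when $s'=s$. Choose a compact interval $I$ centered at $s_0$, so small that the hypotheses hold at $t$ for all $s,s'\in I$. Define $\xi(s,s')=x(s)-x(t)$. Using (8) at $t$, with $w=v+x(s)$, gives
$$g\big(v+x(s)\big)\,q\big(v+z(s')\big)=p(t)\,f\big(v+\xi(s,s')\big)\quad\text{for a.e. }v. \tag{9}$$
Note that $\xi(s,s)=0$. The product of the left sides at $(s,s')$ and $(s',s)$ equals their product at $(s,s)$ and $(s',s')$. With $\xi=\xi(s,s')$ and $\xi'=\xi(s',s)$, we obtain
$$f(v+\xi)\,f(v+\xi')=c\,f(v)^2\quad\text{for a.e. }v, \tag{10}$$
where $c=c(s,s')$ is positive and continuous on $I\times I$.

The rectangle $x(I)\times z(I)$ has nonempty interior. It therefore contains two points that differ by $(\varepsilon,\varepsilon)$ for some $\varepsilon>0$. These points give the same $t$ and different values of $\xi$. Hence $\xi(I\times I)$ is a nondegenerate interval containing zero, however small $I$ is.

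Reflecting all variables if necessary, assume that $\xi(I\times I)\supset[0,\delta]$ with $\delta>0$. By (10), for each $\xi\in[0,\delta]$, the inequality $f(v)>0$ implies $f(v+\xi)>0$ for almost every $v$. So, up to a null set, $\{f>0\}$ is a right half-line or all of $\mathbb R$.

*Step 2: the half-line.* Translate so that $\{f>0\}=(0,\infty)$. Comparing supports in (10) gives $\min(\xi,\xi')=0$. Thus, for every $\xi\in[0,\delta]$,
$$f(v+\xi)=c(\xi)f(v)\quad\text{for a.e. }v>0. \tag{11}$$
Integrating shows that the tail $H(v)=\int_v^\infty f$ satisfies $H(v+\xi)=H(v)H(\xi)$. Hence $f$ is exponential.

The density $g$ is positive exactly on $(a,\infty)$ up to a null set, where $a=\inf\operatorname{supp}X^*\ge-\infty$. Comparing supports in (8) gives, again up to null sets,
$$\{q>0\}\cap(a+s,\infty)=(z(s),\infty).$$
Therefore $x\ge a$, and $z$ is locally constant wherever $x>a$. It follows that $x(s_0)=a$, so $a$ is finite.

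Since $x$ is not constant on $I$, there is a closed subinterval on which $z$ is constant and $x$ ranges over $[a,a+\delta']$, with $\delta'>0$. On this subinterval, use (9) with $s'=s$, and divide by the same equation at the endpoint where $x=a$. This shows that $g(a+\cdot)$ satisfies a relation of the form (11). Hence $g$ is a shifted exponential.

*Step 3: the whole line.* Now $f,g,q$ are positive almost everywhere. With $\nu=\log f$, equation (10) reads
$$\nu(v+\xi)+\nu(v+\xi')-2\nu(v)=\log c. \tag{12}$$

We first show that $\nu$ is locally integrable. Its positive part satisfies $\nu^+\le f$, and (12) gives
$$\nu^-(v+\xi)\le2\nu^-(v)+|\log c|+f(v+\xi').$$
Given $R$, choose $E\subset[-R,R]$ on which $\nu$ is bounded, with $|[-R,R]\setminus E|<\delta/2$. Then $\int_E\nu^-(v+\xi)\,dv$ is bounded uniformly over $\xi\in[0,\delta]$. Integrating over $\xi$ yields
$$\int\nu^-(y)\,\big|E\cap[y-\delta,y]\big|\,dy<\infty.$$
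The weight is at least $\delta/2$ on $[-R+\delta,R]$, which proves local integrability.

By Step 1, equation (12) holds along a sequence of nonzero pairs $(\xi_k,\xi_k')\to(0,0)$. Pass to a subsequence on which the direction of the vector
$$\big(\xi_k+\xi_k',\ \tfrac12(\xi_k^2+\xi_k'^2)\big)$$
converges to a unit vector $(e_1,e_2)$. For any test function $\chi$, the smooth function $\Psi=\nu*\chi'$ satisfies
$$\Psi(v+\xi_k)+\Psi(v+\xi_k')-2\Psi(v)=0.$$
Taylor's formula gives $e_1\Psi'+e_2\Psi''=0$. Hence $e_1\nu''+e_2\nu'''=0$ as distributions. We have $e_2\ne0$, since a density on $\mathbb R$ cannot have an affine logarithm. Consequently
$$\mathcal L\nu\text{ is constant},\qquad\text{where }\mathcal L=\partial^2-\kappa\partial,\quad\kappa=-e_1/e_2.$$
In particular, $\nu$ has a smooth version.

Next write (8) as
$$\log g(y-s)+\log q(y)=\log p(s)+\nu\big(y-z(s)\big).$$
By Fubini's theorem, for almost every $y$ this holds for almost every $s\in I$. Thus $\log g$ is locally essentially bounded, and then so is $\log q$. Applying $\mathcal L$ in $y$ shows that $(\mathcal L\log g)(\cdot-s)$ does not depend on $s\in I$. Hence $\mathcal L\log g$ is constant too.

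If $\kappa=0$, both densities are Gaussian. If $\kappa\ne0$, both logarithms have the form $a_0+a_1\kappa y-a_2e^{\kappa y}$, and integrability forces $a_1,a_2>0$. Both densities are then log-gamma, with the common scaling $\sigma=\kappa$.

*Step 4: the parameters.* The variances of $h_\lambda$ in the three families are $1/\lambda$, $1/\lambda^2$ and $\sum_{j\ge0}(\lambda+j)^{-2}$. Each decreases strictly in $\lambda$. Since $X^*$ is nonconstant, $g$ has larger variance than $f$, and therefore a smaller parameter. ∎

### C. Proof of Theorem 4

Sufficiency is Theorem 2. For necessity, suppose that $C_S=C$ and that $(f,g)$ is not a Costa pair. Take the random functions $q,p,x$ of Lemmas 5 and 6.

By Lemma 7, each point of $\{p>0\}$ has a neighborhood on which $x$ or $z$ is constant. The two alternatives define disjoint open sets, because $z(s)-x(s)=s$. So on each component $I$ of $\{p>0\}$, either $x$ or $z$ is constant.

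*The function $p$ is constant.* Suppose that $x\equiv x_0$ on $I$. Put $F=\{f>0\}$ and $\ell(v)=f(v)/g(v+x_0)$. Then (8) gives $q(v+x_0+s)=p(s)\ell(v)$ for almost every $v\in F$.

For all small $\varepsilon$, the set $F\cap(F-\varepsilon)$ has positive measure. Comparing $(v+\varepsilon,s)$ with $(v,s+\varepsilon)$ on this set gives
$$\frac{p(s+\varepsilon)}{p(s)}=\frac{\ell(v+\varepsilon)}{\ell(v)}.$$
The left side therefore does not depend on $s$. If instead $z$ is constant, the same conclusion follows by exchanging the roles of $g$ and $q$ and using $v-\varepsilon$.

In either case, continuity gives $p(s)=ce^{\theta s}$ on $I$. This cannot vanish at an endpoint of $I$ inside $J$, so $I=J$. Thus, almost surely, $p(s)=ce^{\theta s}$ on all of $J$, where $c=0$ is allowed.

Lemma 5 gives $\mathbb Ep(s)=1$ on $J$. The second difference $p(s-\varepsilon)+p(s+\varepsilon)-2p(s)$ is nonnegative and has mean zero. Hence $p$ is almost surely constant.

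*Complete subtraction has probability zero.* Put $k_s=g(\cdot)q(\cdot+s)$, and fix $s,s+\varepsilon\in J$ with $\varepsilon>0$. The event $\mathcal A=\{k_{s+\varepsilon}\ne k_s\}$ occurs exactly when $p>0$ and $z$ is constant. On this event, $k_{s+\varepsilon}=k_s(\cdot+\varepsilon)$. With $\psi=\mathbb E[\mathbf 1_{\mathcal A}k_s]$, Lemma 5 gives
$$0=\mathbb E[k_{s+\varepsilon}-k_s]=\psi(\cdot+\varepsilon)-\psi.$$
An integrable periodic function vanishes, so $\Pr(\mathcal A)=0$.

*Ignoring the interference is impossible.* Since $\mathbb Ep=1$, some realization has $p\equiv c>0$ and $x\equiv x_0$. Then $g(w)q(w+s)=cf(w-x_0)$ for every $s\in J$ and almost every $w$.

By Fubini's theorem, for almost every $w$ with $g(w)>0$, the function $q$ is almost everywhere constant on $w+J$. These $w$ are dense in $\operatorname{supp}g$, so the open intervals $w+J$ cover the connected set $\operatorname{supp}g+J$. Thus $q$ is almost everywhere constant on that set. It follows that $g=f_{x_0}$, which contradicts $C>0$. ∎

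### D. Standard input constraints

**Theorem 8.** *Consider the power constraint $b(x)=x^2$, $B>0$, and any noise law with $C<\infty$. Let the interference be i.i.d., with support containing a nonempty open interval. Then $C_S=C$ if and only if the noise is Gaussian.*

*Proof.* Appendix B shows that the noise has a density and that the channel is regular. Gaussian noise gives a Costa pair, so Theorem 2 applies to it.

For the converse, consider the input that equals $x\neq0$ with probability $\min(1,B/x^2)$ and zero otherwise. It is admissible, so (3) gives
$$d(x)\le C\max(1,x^2/B).$$
In particular, $f_x\ll g$ for all such $x$, and so $g>0$ almost everywhere. This verifies the hypothesis of Theorem 4 and excludes the exponential family. For a log-gamma pair, direct integration gives
$$d(x)=a_0+a_1x+a_2e^{\sigma x},\qquad a_2>0, \tag{13}$$
which violates the quadratic bound. Only the Gaussian family remains. ∎

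**Corollary 9.** *Assume the hypotheses of Theorem 4.*

1. *For nonnegative inputs with a mean constraint, $C_S=C$ if and only if the noise is a constant plus an exponential random variable.*
2. *If the inputs are confined to a bounded set, then $C_S<C$.*

*Proof.* For a Costa pair, $X^*$ has the law of $x(\Delta)$, which is unbounded in all three families. This proves claim 2.

In claim 1, sufficiency is Theorem 3. For necessity, $X^*\ge0$ excludes the Gaussian family and the exponential family with $\sigma<0$. In the log-gamma family, (13) is strictly convex. Adding an independent uniform sign to $X^*$ on the event $\{X^*>1\}$ preserves admissibility and strictly increases $\mathbb E\,d$. This contradicts (3). ∎

## VI. Discussion

- The optimal AEN input has an atom at zero [3]. Costa's choice $U=X+\alpha S$, with this $X$ independent of $S$ and $\alpha\ne0$, therefore has $I(U;S)=\infty$ for continuous interference. The precoder $(U-S)^+$ produces the atom without that penalty.

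- The converse does not cover interference whose support has empty interior, such as interference from a finite constellation. The Cohen–Lapidoth conjecture for that case is not settled here. The proof also uses compactness, so it gives no numerical lower bound on the loss.

- The Poisson code is not computationally efficient. Implementing the precoder with binary expansions, in the manner of [1], is not addressed here.

## Appendix A: Proof of Lemma 6

We use the translation-invariant norm $\|\phi\|_*=\sup_{a\in\mathbb R}\int_a^{a+1}|\phi|$. Put $\phi_s=\sqrt{g(\cdot)q(\cdot+s)}$. For integers $R\ge1$ and $j$, let
$$G_j=\int_j^{j+1}g,\qquad Q_j=\int_{j-R}^{j+1+R}q.$$
We have $\mathbb EQ_j\le2R+1$ and $\mathbb E\sum_jG_jQ_j\le2R+1$. So, almost surely, $q$ is locally integrable and $G_jQ_j\to0$ as $|j|\to\infty$, for every $R$.

For $|s|\le R$, the Cauchy–Schwarz inequality gives $\int_j^{j+1}\phi_s\le\sqrt{G_jQ_j}$. This controls the tails uniformly in $s$. On each fixed unit interval,
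$$\int_j^{j+1}|\phi_s-\phi_{s'}|\le\big\|\sqrt q(\cdot+s)-\sqrt q(\cdot+s')\big\|_{L^2[j,j+1]}\to0\quad\text{as }s'\to s.$$
Thus $s\mapsto\phi_s$ is continuous in $\|\cdot\|_*$.

Now suppose that $c_k\sqrt{f_{x_k}}\to\phi$ in this norm, with $c_k\ge0$. Translation invariance gives $c_k\to c=\|\phi\|_*/\|\sqrt f\|_*$. If $c>0$, the $x_k$ are bounded, since otherwise a subsequence of the functions would tend to zero locally in $L^1$. Each limit point $x$ satisfies $\phi=c\sqrt{f_x}$. Such an $x$ is unique because a density has no nonzero period, so $x_k\to x$.

The points $s$ that satisfy claim 1 of Lemma 5 are dense in $J$. Applying the last paragraph along these points gives (8) for every $s\in J$, with $p=c^2$. Applying it along arbitrary convergent sequences gives the continuity of $p$ and $x$. ∎

## Appendix B: Regularity under a Power Constraint

Suppose that $C<\infty$. A Gaussian input has finite mutual information, so some translate of the noise law is absolutely continuous with respect to the output law. The output has a density, and hence so does the noise. Also $C>0$, because a nonconstant $X$ is not independent of $X+N$.

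Let $\eta(\delta)$ be the supremum of $I(X;X+N)$ over inputs in an interval of length $\delta$. It is finite for small $\delta$ and decreases to a limit $\eta_0$ as $\delta\downarrow0$. For independent $X'$ and $X''$,
$$I(X'+X'';X'+X''+N)=I(X';X'+X''+N)+I(X'';X''+N).$$
Take $X'$ in $[0,\delta]$, and take $X''$ nearly optimal in $[0,1/k]$. Letting $k\to\infty$ and using lower semicontinuity gives $\eta(2\delta)\ge\eta(\delta)+\eta_0$. Hence $\eta_0=0$.

Choose admissible $X_k$ with $I(X_k;X_k+N)\to C$. Along a subsequence, they converge in distribution to an admissible $X$. Let $[\cdot]$ be a uniform quantizer of step $\delta$ whose cell boundaries are not atoms of $X$. Then
$$I(X_k;X_k+N)\le H([X_k])-H([X_k]\mid X_k+N)+\eta(\delta).$$
The first entropy converges to $H([X])$, because the probabilities converge and the second moments are bounded. The joint densities of $([X_k],X_k+N)$ converge in $L^1$, so Fatou's lemma gives $\liminf_k H([X_k]\mid X_k+N)\ge H([X]\mid X+N)$. Therefore $C\le I(X;X+N)+\eta(\delta)$. Letting $\delta\downarrow0$ shows that $X$ attains $C$. ∎
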